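\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{myrem}[mythm]{Remark}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\e{\mathrm e}
\def\d{\mathrm d}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\S{\mathcal S}
\def\wt{\widetilde}
\def\W{\mathbb W}
\def\A{\mathscr A}
\def\L{\mathcal L}
\def\la{\langle}
\def\ra{\rangle}
\def\var{\mathrm{var}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Ergodicity and transience of hybrid systems under approximation by piecewise constant type switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
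\maketitle

\begin{abstract}
We determine when approximation by piecewise constant type switching preserves the long time behavior of a stochastic hybrid system in $\R^d$. The coefficients are assumed bounded and Lipschitz, the noise uniformly elliptic, and the switching rates bounded and uniformly irreducible. Suppose that the rate matrix is within $\veps(|x|)$ of its limit at infinity, where $\veps$ is nonincreasing and $\int_0^\infty\veps(r)r^{d-1}\d r<\infty$. Then the system is ergodic, null recurrent or transient together with every piecewise constant system having the same limit matrix. No Lyapunov function is needed. For $d\geq2$ this conclusion fails for every nonincreasing $\veps$ with divergent integral. Moreover, for $d\geq 2$ we construct a transient system with two regimes, additive noise and smooth radial rates converging at speed $|x|^{-d}$, which becomes ergodic whenever its rate matrix is replaced by an irreducible radial step function with finitely many steps.
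\end{abstract}

\section{Introduction}

A stochastic hybrid system, or regime-switching diffusion, is a diffusion whose coefficients are selected by a jumping process; the monograph \cite{YZ} describes the theory and its applications. The recurrence of such a system cannot be read off from the diffusions in the fixed regimes, as the examples of Pinsky and Scheutzow \cite{PS} show. When the switching depends on the state, the known criteria rest mainly on Lyapunov functions \cite{LS,Sh15,YZ} or on comparison of the switching with a Markov chain \cite{CH,Sh22}.

Shao, Wang and Wu \cite{SWW} proposed a third route, which is to replace the switching rates by step functions and to study the simpler system. They proved convergence on bounded time intervals and gave criteria for the ergodicity of the approximating systems. Related results on bounded time intervals can be found in \cite{AP,Sh22,SY}. The present work asks whether ergodicity passes from the approximating systems to their limit. We show that it need not, even if \emph{all} the step function systems are ergodic, and for bounded, uniformly elliptic coefficients we find the exact decay condition under which it does.

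To be precise, let $\S=\{1,\ldots,N\}$ and let $(X_t,\La_t)$ be the process on $E=\R^d\times\S$ determined by
\begin{equation}\label{a-1}
\d X_t=b(X_t,\La_t)\d t+\sigma(X_t,\La_t)\d B_t,
\end{equation}
where $(B_t)$ is a $d$-dimensional Brownian motion and $\La_t$ jumps from $i$ to $j\neq i$ at rate $q_{ij}(X_t)$. With $b$ and $\sigma$ fixed, we call it the \emph{$Q$-system}, where $Q(x)=(q_{ij}(x))$. As in \cite{SWW}, the switching is of \emph{piecewise constant type} if
\begin{equation}\label{a-2}
Q(x)=\sum_{k=1}^{l+1}Q_k\mathbf1_{[\alpha_{k-1},\alpha_k)}(|x|),\qquad 0=\alpha_0<\alpha_1<\cdots<\alpha_{l+1}=\infty,
\end{equation}
with conservative, irreducible $Q$-matrices $Q_k$. For a matrix $V$ with zero row sums put $\|V\|_{\ell_1}=\max_i\sum_{j\neq i}|V_{ij}|$.

Two results of \cite{SWW} are our starting point. Theorem 3.3 there concerns additive nondegenerate noise, Lipschitz drifts that differ boundedly between regimes, and a bounded Lipschitz $Q$ approximated by matrices $Q^{(n)}$ of the form \eqref{a-2}. It bounds the Wasserstein distance between the laws of $X_t^{(n)}$ and $X_t$:
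\begin{equation}\label{a-3}
\sup_{t\leq T}\W_1(\mu_t^n,\mu_t)\leq C_T\Theta_n,\qquad \Theta_n=\sup_x\|Q^{(n)}(x)-Q(x)\|_{\ell_1}.
\end{equation}
Theorem 4.10 there shows that if $Q(x)\to Q_\infty$ at infinity, then a Lyapunov type criterion for the Markovian $Q_\infty$-system also applies to the $Q$-system, however slow the convergence is. A subgeometric result of this kind is \cite[Theorem 1.1]{LS}.

We show how far these two results extend to unbounded time intervals and to systems with no Lyapunov hypothesis. The answer involves a nonincreasing $\veps:[0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{a-4}
\|Q(x)-Q_\infty\|_{\ell_1}\leq\veps(|x|),\qquad x\in\R^d,
\end{equation}
and the integral test
\begin{equation}\label{a-5}
\int_0^\infty\veps(r)r^{d-1}\d r<\infty.
\end{equation}
Throughout, $b$ and $\sigma$ are bounded and Lipschitz, $\sigma\sigma^*$ is uniformly elliptic, and the rates are bounded and uniformly irreducible (Assumption A below). Our results are the following.
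\begin{enumerate}
\item \emph{Counterexample} (Theorem \ref{thm-2}(3)). For each $d\geq2$ there is a transient system with two regimes and $\|Q(x)-Q_\infty\|_{\ell_1}=O(|x|^{-d})$, such that every system with the same $b,\sigma$ and switching of the form \eqref{a-2} is ergodic. It satisfies the hypotheses of \eqref{a-3}.

\item \emph{Sufficiency of the integral test} (Theorem \ref{thm-1}, Corollary \ref{cor-1}). Under \eqref{a-4} and \eqref{a-5}, the $Q$-system is ergodic, null recurrent or transient together with every system of the form \eqref{a-2} whose outermost matrix is $Q_\infty$. If it is ergodic and $Q$ is radial and continuous, the natural step approximations converge in total variation uniformly in time.

\item \emph{Sharpness} (Theorem \ref{thm-2}(1),(2)). If $d\geq2$ and \eqref{a-5} fails, then neither ergodicity nor recurrence need pass to a limit satisfying \eqref{a-4}. The speed in the first result is also optimal, since a perturbation of order $o(|x|^{-d})$ cannot make an ergodic system transient (Theorem \ref{thm-1}(3)).
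\end{enumerate}

The factor $r^{d-1}$ is needed even though the rates depend on $|x|$ only. A shell of radius $R$ can contain a winding corridor of length $R^d$. A bias of size $\veps(R)$ in the switching can push the process along the whole corridor, with total effect $R^d\veps(R)$. In our examples the two regimes have a common invariant density, so a constant $Q$ produces no such push. Producing transport by switching is the familiar mechanism of Brownian ratchets \cite{Re}.

The closest precedents of the positive result come from outside hybrid systems. For finite Markov chains, O'Cinneide \cite{OC} bounded the relative error of the invariant law with no mixing constant, and Thiede, Van Koten and Weare \cite{TVW} obtained a sharp entrywise form. We borrow from \cite{TVW} the idea of integrating a logarithmic derivative along a segment. For scalar elliptic operators, Ancona \cite{An} compared Green functions under the condition $\int^\infty\veps(r)\d r<\infty$, assuming weak coercivity, which excludes recurrent processes.

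Section 2 proves the comparison theorem. Section 3 constructs a family of systems with two regimes. Section 4 determines their long time behavior and deduces the counterexamples.

\section{Comparison of hybrid systems with integrable difference of switching rates}

In this section we compare two systems that share $b$ and $\sigma$. We work under the following conditions, for some constant $K\geq1$.

\noindent\textbf{Assumption A}:
\begin{itemize}
\item[(A1)] For each $i\in\S$, the functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are bounded by $K$ and $K$-Lipschitz, and $\sigma\sigma^*\geq K^{-1}\mathrm{Id}$.
\item[(A2)] The map $x\mapsto Q(x)$ is Borel. For every $x$, $Q(x)$ is a conservative $Q$-matrix with $\|Q(x)\|_{\ell_1}\leq K$, and the directed graph $\{(i,j);\,q_{ij}(x)\geq1/K\}$ is strongly connected.
\end{itemize}

\begin{myrem}
Condition (A2) holds, for some $K$, for every $Q$ of the form \eqref{a-2}. By compactness it also holds for every continuous irreducible $Q(x)$ with an irreducible limit at infinity. Condition (A1) is more restrictive than the Lipschitz condition of \cite{SWW}.
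\end{myrem}

The process is constructed from a Poisson clock of rate $2K$, independent of $(B_t)$. Between rings, $X_t$ follows \eqref{a-1} in a fixed regime. At each ring the regime is resampled from the stochastic matrix $\Pi(X_t)=\mathrm{Id}+Q(X_t)/(2K)$. This gives the same law as the construction in \cite[Section 2]{SWW}. Let $P_t$ be the semigroup, $\A$ the generator, $U_\alpha=\int_0^\infty\e^{-\alpha t}P_t\d t$ the resolvent, and $U=U_0$.

The system is \emph{transient} if $U\mathbf1_{F\times\S}$ is bounded for every compact $F$. It is \emph{recurrent} if $Uf\equiv\infty$ for every Borel $f\geq0$ that is not a.e.\ zero. It is \emph{ergodic} if it has an invariant probability $\pi$ with $\|P_t(z,\cdot)-\pi\|_\var\to0$ for all $z\in E$, and \emph{null recurrent} if it is recurrent but not ergodic.

The letters $I,J$ denote cubes $n+[0,1)^d$, $n\in\Z^d$. Put $\hat I=I\times\S$, and let $\nu_I$ be the uniform probability on $\hat I$. Write $I_0=[0,1)^d$, $\nu=\nu_{I_0}$, and
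\[\|V\|_*=\sum_I\sup_{x\in I}\|V(x)\|_{\ell_1}.\]
Thus \eqref{a-4} and \eqref{a-5} imply $\|Q-Q_\infty\|_*<\infty$. In this section $C$ denotes constants that depend only on $d,N,K$. We need three lemmas.

\begin{mylem}\label{lem-1}
Assume $\mathrm{(A1)}$ and $\mathrm{(A2)}$. Then $P_t$ has a density, and for each $r>0$ there is $c_r=c_r(d,N,K)>0$ such that
\begin{align}
p_t((x,i),(y,j))&\leq Ct^{-d/2}\e^{-|x-y|^2/(Ct)}, &&0<t\leq1,\label{b-1}\\
p_t((x,i),(y,j))&\geq c_r, &&\tfrac12\leq t\leq1,\ |x-y|\leq r.\label{b-2}
\end{align}
The system is transient if $\nu U(\hat I_0)<\infty$, and recurrent otherwise. It is ergodic as soon as it has an invariant probability.
\end{mylem}

\begin{proof}
In a fixed regime the generator can be written in divergence form with a bounded drift. By Aronson's theorem \cite{Ar}, for $t\leq 1$ its transition density lies between $C^{-1}t^{-d/2}\e^{-C|x-y|^2/t}$ and $Ct^{-d/2}\e^{-|x-y|^2/(Ct)}$. Expand $P_t$ according to the number $n$ of rings. By the convolution property of Gaussian kernels, the $n$-th term is at most $C^{n+1}t^n/n!$ times one fixed Gaussian kernel at time $t$. This gives \eqref{b-1}.

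The graph in (A2) is constant on some set $F\subset B(x,1)$ with $|F|\geq2^{-N^2}|B(x,1)|$. Choose $i=i_0,\ldots,i_N=j$ so that each step stays in place or follows an edge of this graph. Then $\Pi_{i_{l-1}i_l}\geq1/(2K)$ on $F$. Keep only the event that there are exactly $N$ rings, and that the $l$-th occurs within $t/(4N+4)$ of $lt/(N+1)$, at a position in $F$, with outcome $i_l$. The lower Gaussian bound gives \eqref{b-2}.

Suppose the system is not recurrent, so that $Uf(z)<\infty$ for some $z$ and some $f\geq0$ that is not a.e.\ zero. Let $F$ be compact and $u=U\mathbf1_{F\times\S}$. By \eqref{b-2}, $P_1f$ is bounded below by a positive constant on $F\times\S$, so $u(z)<\infty$. Since $P_1u\leq u$, \eqref{b-2} also gives $\nu(u)<\infty$. Take $\beta>0$ with $P_1(z',\cdot)\geq\beta\nu$ for $z'\in F\times\S$. By the strong Markov property, $u_\alpha=U_\alpha\mathbf1_{F\times\S}$ has the same supremum on $F\times\S$ as on $E$. Hence
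\[\sup u_\alpha\leq1+\beta\nu(u)+(1-\beta)\sup u_\alpha,\qquad \alpha>0.\]
Letting $\alpha\downarrow0$ shows that the system is transient. This proves the dichotomy.

Finally, the measures $P_1(z,\cdot)$ are mutually equivalent. Doob's theorem (see \cite{KS}) says that in this situation $P_n(z,\cdot)$ converges in total variation to any invariant probability, for every $z$. The distance to an invariant probability is nonincreasing in $t$, so the last assertion follows.
\end{proof}

\begin{mylem}\label{lem-2}
Assume $\mathrm{(A1)}$ and $\mathrm{(A2)}$. Let $0<\alpha\leq1$ and $\mu=\nu U_\alpha$. For all cubes $I,J$,
\[\mu(\hat J)\leq C^{1+\dist(I,J)}\mu(\hat I),\qquad\text{and}\qquad \mu\leq C\mu(\hat I)\nu_I\ \text{ on }\hat I.\]
\end{mylem}

\begin{proof}
We have
\begin{equation}\label{b-3}
\mu=\int_0^1\e^{-\alpha t}\nu P_t\d t+\e^{-\alpha}\mu P_1.
\end{equation}
By \eqref{b-2}, the first term gives $\mu(\hat I_0)\geq C^{-1}$. The second gives $\mu(\hat J)\leq C\mu(\hat I)$ for neighboring cubes, and iteration proves the first assertion. By \eqref{b-1} and \eqref{b-3}, the density of $\mu$ on $\hat I$ is at most
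\[C\e^{-\dist(I,I_0)^2/C}+C\sum_J\e^{-\dist(I,J)^2/C}\mu(\hat J).\]
The first assertion and $1\leq C\mu(\hat I_0)$ bound this by $C\mu(\hat I)$.
\end{proof}

The next estimate takes the place of a Lyapunov function. It says that a potential must be nearly constant on any cube in which the process spends much time.

\begin{mylem}\label{lem-3}
In the setting of Lemma \ref{lem-2}, let $h=U_\alpha f$ with $f\geq0$ bounded and Borel. Then for every cube $I$,
\[\mu(\hat I)\,\nu_I\big(|h-\nu_I(h)|\big)\leq C\nu(h).\]
\end{mylem}

\begin{proof}
Put $P=\e^{-\alpha}P_1$, $\bar h=\nu_I(h)$ and $u=h\wedge\bar h$. Since $\e^{-\alpha t}P_th\leq h$, we have $\e^{-\alpha t}P_tu\leq u$ for all $t$. By \eqref{b-2} there is $\beta\geq C^{-1}$ such that, for each $z\in\hat I$, $P'=P(z,\cdot)-\beta\nu_I$ is a positive measure of mass at most $1-\beta$. Therefore
\[P'(u)\leq P'(h)\wedge\big((1-\beta)\bar h\big)\leq\big(h(z)-\beta\bar h\big)\wedge\big(\bar h-\beta\bar h\big)=u(z)-\beta\bar h.\]
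It follows that
\[u(z)-Pu(z)\geq\beta\big(\bar h-\nu_I(u)\big)=\frac\beta2\nu_I(|h-\bar h|),\qquad z\in\hat I.\]
On the other hand, $u-Pu\geq0$ on $E$, and \eqref{b-3} yields $\mu(u-Pu)=\int_0^1\e^{-\alpha t}\nu(P_tu)\d t\leq\nu(h)$.
\end{proof}

\begin{mythm}\label{thm-1}
Assume $\mathrm{(A1)}$, and let $Q,\wt Q$ both satisfy $\mathrm{(A2)}$. Put $\Delta_*=\|\wt Q-Q\|_*$.
\begin{itemize}
\item[$(1)$] If $\Delta_*<\infty$, then
\begin{equation}\label{b-4}
\e^{-C\Delta_*}\nu U_\alpha\leq\nu\wt U_\alpha\leq\e^{C\Delta_*}\nu U_\alpha,\qquad0\leq\alpha\leq1.
\end{equation}
\item[$(2)$] If $\Delta_*<\infty$, the two systems are both transient, both null recurrent or both ergodic. In the last case $\e^{-C\Delta_*}\pi\leq\wt\pi\leq\e^{C\Delta_*}\pi$.
\item[$(3)$] If $\|\wt Q(x)-Q(x)\|_{\ell_1}=o(|x|^{-d})$ as $|x|\to\infty$ and the $Q$-system is ergodic, then the $\wt Q$-system is recurrent.
\end{itemize}
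\end{mythm}

\begin{proof}
(1) Let $V=\wt Q-Q$. The matrices $Q+sV$, $0\leq s\leq1$, satisfy (A2) with $2K$ in place of $K$. Denote their resolvents by $U_\alpha^s$, with $\alpha>0$. Conditioning on the first ring gives $U_\alpha^s=(\mathrm{Id}-G(2K+Q+sV))^{-1}G$, where $G$ is the resolvent at $\alpha+2K$ of the process without switching. Hence $\partial_sU_\alpha^s=U_\alpha^sVU_\alpha^s$ as operators on bounded Borel functions.

For bounded $f\geq0$ put $h=U_\alpha^sf$ and $\mu=\nu U_\alpha^s$. The rows of $V$ sum to zero, so
\[|Vh(x,i)|\leq\|V(x)\|_{\ell_1}\sum_j|h(x,j)-\nu_I(h)|,\qquad x\in I.\]
Lemmas \ref{lem-2} and \ref{lem-3} then give
\[|\partial_s\nu U_\alpha^sf|\leq\mu(|Vh|)\leq C\sum_I\sup_I\|V\|_{\ell_1}\,\mu(\hat I)\,\nu_I(|h-\nu_I(h)|)\leq C\Delta_*\,\nu U_\alpha^sf.\]
Integration in $s$ proves \eqref{b-4} for $\alpha>0$. The case $\alpha=0$ follows by monotone convergence.

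(2) By \eqref{b-4} and Lemma \ref{lem-1}, the systems are transient or recurrent together. Suppose that the $Q$-system is ergodic. Then $\alpha\nu U_\alpha\to\pi$ in total variation as $\alpha\downarrow0$. The density $f_\alpha$ of $\nu\wt U_\alpha$ with respect to $\nu U_\alpha$ takes values in $[\e^{-C\Delta_*},\e^{C\Delta_*}]$. Along a sequence $\alpha\downarrow0$ it has a weak-$*$ limit $f$ in $L^\infty(\pi)$, and then $\alpha\nu\wt U_\alpha F\to\pi(fF)$ for all bounded Borel $F$. Since $|\alpha\nu\wt U_\alpha(\wt P_tF-F)|\leq2\alpha t\|F\|_\infty$, the probability $\wt\pi=f\pi$ is invariant for the $\wt Q$-system. Lemma \ref{lem-1} and symmetry finish the argument.

(3) Let $Q^r$ equal $\wt Q$ on $\{|x|\leq r\}$ and $Q$ elsewhere, and let $U^r_\alpha$ be its resolvent. Then $Q^r$ satisfies (A2) and $\|Q^r-Q\|_*=o(\log r)$. Take $r=\alpha^{-2}$. Since $\alpha\nu U_\alpha(\hat I_0)\to\pi(\hat I_0)>0$, \eqref{b-4} gives $\nu U^r_\alpha(\hat I_0)\geq\alpha^{-1+o(1)}$. The $Q^r$-system and the $\wt Q$-system agree until $|X_t|$ reaches $r$. By (A1), under the initial law $\nu$, this happens before time $t$ with probability at most $C(1+t)/r$. Hence
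\[|\nu\wt U_\alpha(\hat I_0)-\nu U_\alpha^r(\hat I_0)|\leq C\alpha^{-2}/r=C,\]
and so $\nu\wt U(\hat I_0)=\infty$.
\end{proof}

\begin{mycor}\label{cor-1}
Assume $\mathrm{(A1)}$, $\mathrm{(A2)}$, \eqref{a-4} and \eqref{a-5}. Then the $Q$-system is transient, null recurrent or ergodic together with every system of the form \eqref{a-2} with $Q_{l+1}=Q_\infty$.

Suppose moreover that these systems are ergodic and that $Q(x)=\bar Q(|x|)$ with $\bar Q$ continuous. Let $Q^{(n)}(x)=\bar Q(\lfloor n|x|\rfloor/n)$ for $|x|<n$, and $Q^{(n)}(x)=Q_\infty$ otherwise. Then
\[\lim_{n\to\infty}\sup_{t\geq0}\|P_t^{(n)}(z,\cdot)-P_t(z,\cdot)\|_\var=0,\qquad z\in E.\]
\end{mycor}

\begin{proof}
The limit $Q_\infty$ satisfies (A2) with the same $K$, so the first assertion follows from Theorem \ref{thm-1}(2). By dominated convergence $\Theta_n\leq\|Q^{(n)}-Q\|_*\to0$, and thus $\|\pi^{(n)}-\pi\|_\var\to0$. Coupling the two systems until their regimes first differ bounds the distance by $2T\Theta_n$ for $t\leq T$. The distance to equilibrium is nonincreasing, so for $t\geq T$ the distance is at most
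\[2T\Theta_n+2\|\pi^{(n)}-\pi\|_\var+2\|P_T(z,\cdot)-\pi\|_\var.\]
Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Construction of hybrid systems with a common invariant density}

In this section we build the coefficients of the counterexamples. From now on $d\geq2$, and $C$ denotes constants that depend only on $d$. Any further dependence is shown by a subscript. Put $\mathbf u=(1,\ldots,1)\in\R^d$.

\subsection{The corridors}

We need a lattice path that visits a positive fraction of a cube, while its distant parts stay far apart. We take Peano's curve and insert gaps at every scale, as in Osgood's curve of positive area \cite{Os}.

\begin{mylem}\label{lem-4}
For every integer $R\geq3$ there are an integer $\ell\leq2R$ and a self-avoiding nearest neighbor path in $\Z^d\cap[0,\ell]^d$ from $0$ to $\ell\mathbf u$, whose arclength parametrization $\gamma:[0,n]\to\R^d$ satisfies
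\[C^{-1}R^d\leq n\leq CR^d,\qquad|s-t|\leq C\big(1+|\gamma(s)-\gamma(t)|\big)^{2d}.\]
\end{mylem}

\begin{proof}
Order $\{0,1,2\}^d$ recursively: run through the list for dimension $d-1$ forwards with $v_d=0$, backwards with $v_d=1$, and forwards with $v_d=2$. The list goes from $0$ to $2\mathbf u$. By induction on $d$, each step changes a single coordinate $v_i$, by $\epsilon_i(v)=(-1)^{\sum_{l\neq i}v_l}$.

We define paths $\gamma_j$ from $0$ to $\ell_j\mathbf u$, where $\ell_j=2(3^j-2^j)$, starting with a single point $\gamma_0$. Note that $\ell_{j+1}=3\ell_j+2\cdot2^j$. For each $v\in\{0,1,2\}^d$, place a copy of $\gamma_j$ in the subcube $(\ell_j+2^j)v+[0,\ell_j]^d$, reflected in those coordinates $i$ for which $\epsilon_i(v)=-1$. A step in coordinate $i$ preserves $\epsilon_i$ and reverses all the other signs. So the end of each copy faces the start of the next across a gap of width $2^j$. Joining them by straight segments gives the self-avoiding path $\gamma_{j+1}$. The lengths satisfy $n_{j+1}=3^dn_j+(3^d-1)2^j$, whence $\frac12 3^{dj}\leq n_j\leq2\cdot3^{dj}$ for $j\geq1$.

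We prove by induction that the arclength between two vertices $y,y'$ is at most $C_0|y-y'|_1^{2d}$, where $C_0=2\cdot12^d$ and distances are taken in the $\ell^1$ norm. Let $y\neq y'$ be vertices of $\gamma_{j+1}$. If $|y-y'|_1\geq2^{j-1}$, the bound on $n_{j+1}$ suffices.

Otherwise $j\geq2$. Some subcube is within distance $2^{j-1}$ of $y$, hence at distance less than $2^j$ from both points. So both lie in this subcube or on the segments attached to it. Two such segments are attached at opposite corners and are at least $d\ell_j\geq2^j$ apart, so only one is involved. If both points are in the subcube, use the induction hypothesis. If both are on the segment, the claim is clear. In the remaining case $|y-y'|_1=|y-o|_1+|o-y'|_1$, where $o$ is the corner of attachment, and we add the two bounds.

Finally take $\gamma=\gamma_j$, where $3^j\leq R<3^{j+1}$.
\end{proof}

Let $L=12d$ and, for $k\geq1$,
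\[R_k=L^k,\qquad G_k=\{R_k/2\leq|x|\leq2R_k\},\qquad\Omega_k=\{2R_k<|x|<R_{k+1}/2\}.\]
Let $W_k\subset[3R_k,5R_k]^d$ be the path of Lemma \ref{lem-4} for $R=R_k$, translated by $3R_k\mathbf u$. Extend it along the ray $\R_+\mathbf u$, inwards to radius $R_k-1$ and outwards to radius $R_{k+1}+1$, and call the resulting curve $T_k$. It contains $x_k:=R_k\mathbf u/\sqrt d$ and $x_{k+1}$. Put
\[\Gamma=\{|x|\leq R_1\}\cup\bigcup_{k\geq1}(G_k\cup T_k),\qquad\rho(x)=\dist(x,\Gamma).\]
Thus the only way to cross $\Omega_k$ within $\Gamma$ is along $T_k$.

Fix $\omega=5\pi\sqrt d$, $a=1/(100\omega)$, and a smooth probability density $\varphi$ supported in $B(0,a/8)$. Write $\la\psi\ra_y=\int\psi(y+v)\varphi(v)\d v$, and let $O_k$ be the $a/8$-neighborhood of $T_k$. The length of $T_k$ in any unit ball is at most $C$, and $C^{-1}R_k^d\leq|O_k|\leq CR_k^d$. Integrating the gradient of $y\mapsto\la\psi\ra_y$ along $T_k$, we get for locally Lipschitz $\psi$
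\begin{equation}\label{c-1}
|\la\psi\ra_y-\la\psi\ra_{y'}|^2\leq C\Big(\int_{O_k}|\nabla\psi|\Big)^2\leq CR_k^d\int_{O_k}|\nabla\psi|^2,\qquad y,y'\in T_k.
\end{equation}

The next lemma gives a function that rises slowly along the corridor. Near the corridor its gradient is tangent to the spheres centered at $0$. This is what allows a radial switching rate to drive the motion.

\begin{mylem}\label{lem-5}
For each $k$ there are a smooth $\phi_k:\R^d\to[0,1]$ and a smooth vector field $w_k$ such that:
\begin{itemize}
\item[$\mathrm{(i)}$] $\phi_k=0$ for $|x|\leq2R_k$, $\phi_k=1$ for $|x|\geq R_{k+1}/2$, and $|\nabla\phi_k|+|\nabla^2\phi_k|\leq CR_k^{-d}(1+\rho)^{2d}$;
\item[$\mathrm{(ii)}$] $w_k=\nabla\phi_k$ on $\{\rho<a\}$, $w_k=0$ on $\{\rho\geq2a\}$, and $|\nabla^jw_k|\leq C_jR_k^{-d}$ for $j\geq0$;
\item[$\mathrm{(iii)}$] $x\cdot w_k(x)=0$, and on the support of $w_k$ we have $3R_k<|x|<5dR_k$ and $|\cos(\omega|x|)|\geq1/2$.
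\end{itemize}
\end{mylem}

\begin{proof}
Define $s:\Gamma\to[0,1]$ as normalized arclength on $W_k$, as $0$ on the inner part of $\Gamma\setminus W_k$, and as $1$ on the outer part. Then
\begin{equation}\label{c-2}
|s(y)-s(y')|\leq CR_k^{-d}(1+|y-y'|)^{2d},\qquad y,y'\in\Gamma.
\end{equation}
Indeed, this is trivial if $|y-y'|\geq R_k$ or $s(y)=s(y')$. Otherwise both points lie in $\Omega_k$, hence on $T_k$. The projection onto the bounding cube of $W_k$ is $1$-Lipschitz, maps $T_k$ to $W_k$ and preserves $s$. So Lemma \ref{lem-4} applies.

Let $\mathrm{pr}:\R^d\to\Gamma$ be a Borel nearest point map, and put $\phi^{\mathrm{far}}(x)=\la s\circ\mathrm{pr}\ra_x$. If $|x-x'|\leq1$, then $|\mathrm{pr}(x)-\mathrm{pr}(x')|\leq2\rho(x)+2$. Hence \eqref{c-2} gives
\begin{equation}\label{c-3}
|\phi^{\mathrm{far}}-s\circ\mathrm{pr}|+|\nabla\phi^{\mathrm{far}}|+|\nabla^2\phi^{\mathrm{far}}|\leq CR_k^{-d}(1+\rho)^{2d}.
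\end{equation}

Near $\Gamma$ we use a different extension. Let $[y,y+\tau]$ be a unit edge of $W_k$. On $[3R_k,5R_k]^d$ we have
\[\frac9{25d}\leq\frac{(\tau\cdot x)^2}{|x|^2}\leq\frac{25}{34}.\]
By the lower bound, $|x|$ changes by at least $\pi/\omega$ along the middle third of the edge. Choose $z$ there with $|\cos(\omega|z|)|=1$, and let $\tau^\perp$ be the component of $\tau$ orthogonal to $z$. By the upper bound, $\tau^\perp\cdot\tau>1/4$. The function $\xi(x)=|z|\,\tau^\perp\cdot x/|x|$ is homogeneous of degree zero. If $x=z+t\tau+v$, with $z+t\tau$ on the edge and $|v|<3a$, then
\begin{equation}\label{c-4}
\xi(x)=\frac{|z|}{|x|}\big(t\,\tau^\perp\cdot\tau+\tau^\perp\cdot v\big),\qquad\text{so}\quad\pm\xi(x)>a\ \text{ when }\pm t\geq20a.
\end{equation}
Fix a smooth $H:\R\to[0,1]$ equal to $0$ on $(-\infty,-a]$ and to $1$ on $[a,\infty)$. On the $3a$-neighborhood of the edge put
\[\phi^{\mathrm{near}}=s(y)+\big(s(y+\tau)-s(y)\big)H(\xi).\]
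On the $3a$-neighborhoods of $\{s=0\}$ and $\{s=1\}$ put $\phi^{\mathrm{near}}=0$ and $1$ respectively.

Two of these neighborhoods overlap only if the two pieces share a vertex, where they meet at an angle of at least $\pi/2$. On the overlap, $z+t\tau$ is within $6a$ of that vertex, so $|t|\geq\frac13-6a>20a$. By \eqref{c-4}, both definitions give the value of $s$ at the vertex. Thus $\phi^{\mathrm{near}}$ is smooth on $\{\rho<3a\}$, and there
\[x\cdot\nabla\phi^{\mathrm{near}}=0,\qquad |\phi^{\mathrm{near}}-s\circ\mathrm{pr}|+|\nabla^j\phi^{\mathrm{near}}|\leq C_jR_k^{-d},\quad j\geq1.\]
Its gradient vanishes outside the balls $B(z,23a)$, on which $|\cos(\omega|x|)|\geq\cos(0.23)>1/2$.

Let $\chi:\R^d\to[0,1]$ be smooth with bounded derivatives, equal to $1$ on $\{\rho\leq a\}$ and to $0$ on $\{\rho\geq2a\}$. By \eqref{c-3} and the last display, $\phi_k=\chi\phi^{\mathrm{near}}+(1-\chi)\phi^{\mathrm{far}}$ and $w_k=\chi\nabla\phi^{\mathrm{near}}$ satisfy (i)--(iii).
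\end{proof}

\subsection{The coefficients}

The coefficients depend on two constants $\kappa,\lambda\geq1$ and on two sequences $(m_k)$, $(\delta_k)$ satisfying
\begin{equation}\label{c-5}
m_k>0,\qquad L^{-3d}\leq m_{k+1}/m_k\leq L^{3d},\qquad0\leq\delta_k\leq\bar\delta:=8d\log L.
\end{equation}
Put $\Phi_k=\delta_1+\cdots+\delta_{k-1}$.

Let $D(x)=\la(\rho-3a/8)^+\ra_x$. All derivatives of $D$ are bounded, $D=0$ on $\{\rho\leq a/4\}$, and $D\geq(\rho-a/2)^+$. Let $M$ be a smooth radial function equal to $m_1$ on $\{|x|\leq R_1\}$ and to $m_k$ on $G_k$. On $\Omega_k$, let $\log M$ pass from $\log m_k$ to $\log m_{k+1}$ according to a fixed monotone profile in $|x|/R_k$. Define
\[m=M\e^{-\kappa D}.\]
Then $m=m_k$ on $G_k$, $m\geq C^{-1}m_k$ on $O_k$, and $m\leq Cm_k\e^{-\kappa D}$ for $R_k\leq|x|\leq R_{k+1}$. Lemma \ref{lem-5}(i) gives
\begin{equation}\label{c-6}
\int|\nabla\phi_k|^2m\leq Cm_kR_k^{-d}.
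\end{equation}

Fix $\vartheta\in C_c^\infty((2,6d))$ with $0\leq\vartheta\leq1$ and $\vartheta=1$ on $[3,5d]$. Define a radial function, an antisymmetric matrix field and a vector field by
\begin{gather*}
\theta(x)=\sum_k\delta_kR_k^{-d}\,\vartheta(|x|/R_k)\sin(\omega|x|),\\
A(x)=\sum_k\frac{m(x)R_k^d}{\omega|x|\cos(\omega|x|)}\big(xw_k^*-w_kx^*\big),\qquad Y=m^{-1}\dv A,
\end{gather*}
where $(\dv A)_i=\sum_j\partial_jA_{ij}$ and the $k$-th term of $A$ is zero off the support of $w_k$. The $k$-th terms of both sums are compactly supported in $\Omega_k$, and $|\theta|\leq\bar\delta L^{-d}\leq1/2$. By Lemma \ref{lem-5}(ii),(iii), $A/m$ is bounded with all its derivatives, and
\begin{equation}\label{c-7}
|A|\leq Cm,\qquad|Y|\leq C_\kappa,\qquad A\nabla\theta=-\delta_kmw_k\ \text{ on }\Omega_k.
\end{equation}
Antisymmetry gives $\dv\dv(\eta A)=0$ for smooth $\eta$. In particular $\dv(mY)=0$, and for $\eta\in C_c^\infty(\R^d)$ and locally Lipschitz $F$,
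\begin{equation}\label{c-8}
\int\eta\,mY\cdot\nabla F=-\int(A\nabla\eta)\cdot\nabla F.
\end{equation}

Label the two regimes by $\S=\{+,-\}$, and set
\begin{gather}
b(x,\pm)=\nabla\log m(x)\pm Y(x),\qquad\sigma=\sqrt2\,\mathrm{Id},\label{c-9}\\
q_{+-}(x)=\lambda(1-\theta(x)),\qquad q_{-+}(x)=\lambda(1+\theta(x)).\label{c-10}
\end{gather}
These functions are bounded with all their derivatives, and Assumption A holds. The matrix $Q(x)$ is radial. Its limit $Q_\infty$ has both rates equal to $\lambda$, and $\|Q(x)-Q_\infty\|_{\ell_1}=\lambda|\theta(x)|$. The generators in the fixed regimes and their formal adjoints satisfy
\[\L_\pm g=m^{-1}\dv(m\nabla g)\pm Y\cdot\nabla g,\qquad\L_\pm^*(mg)=m\L_\mp g.\]

\section{Ergodicity and transience of the constructed systems}

In this section $b$ and $\sigma$ are given by \eqref{c-9}. We first treat piecewise constant type switching, for which our criteria involve $(m_k)$ alone. We then show that the switching \eqref{c-10} multiplies the stationary density on the $k$-th corridor by at least a constant times $\e^{\Phi_k/2}$.

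\subsection{Piecewise constant type switching}

Both parts use the following form of Moser's logarithmic estimate \cite{Mo}.

\begin{mylem}\label{lem-6}
For every smooth $g>0$ and every $\zeta\in C_c^\infty(\R^d)$,
\[\frac12\int\zeta^2|\nabla\log g|^2m\leq\int\zeta^2\frac{\L_\pm g}g\,m+C\int|\nabla\zeta|^2m.\]
\end{mylem}

\begin{proof}
Integration by parts and \eqref{c-8} with $\eta=\zeta^2$ give
\[\int\zeta^2\frac{\L_\pm g}g\,m=\int\zeta^2|\nabla\log g|^2m-2\int\zeta\,(m\nabla\zeta\pm A\nabla\zeta)\cdot\nabla\log g.\]
Now use $|A|\leq Cm$ and Young's inequality.
\end{proof}

\begin{mylem}\label{lem-7}
Let $\wt Q$ satisfy $\mathrm{(A2)}$ and be constant outside a bounded set, as is the case for \eqref{a-2}. The $\wt Q$-system is ergodic if $\sum_kR_k^dm_k<\infty$, and recurrent if $\sum_kR_k^d/m_k=\infty$.
\end{mylem}

\begin{proof}
By Theorem \ref{thm-1}(2) we may assume that $\wt Q$ is constant. Let $(\varpi_+,\varpi_-)$ be its invariant law.

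\noindent\textbf{Case 1}. Suppose $\sum_kR_k^dm_k<\infty$, so that $m$ is integrable. Since $\L_\pm^*m=0$ and the coefficients are bounded with all their derivatives, $m\,\d x$ is invariant for the diffusion in each fixed regime. The chain $(\La_t)$ is independent of $(B_t)$, so $m\,\d x\otimes\varpi$ is a finite invariant measure. Apply Lemma \ref{lem-1}.

\noindent\textbf{Case 2}. Suppose that $r_k=R_k^d/m_k$ is not summable. Put
\[\zeta_n=\frac{\sum_{k\leq n}r_k(1-\phi_k)}{\sum_{k\leq n}r_k}.\]
Then $\zeta_n=1$ on $\{|x|\leq R_1\}$, and \eqref{c-6} gives $\int|\nabla\zeta_n|^2m\leq C/\sum_{k\leq n}r_k\to0$. Take a smooth $F\geq0$, not identically zero, supported in $\{|x|\leq R_1\}\times\S$. The function $u=\wt U_\alpha F$ is smooth and positive, and $\L_iu_i+(\wt Qu)_i=\alpha u_i-F_i$. Moreover,
\[\sum_i\varpi_i\frac{(\wt Qu)_i}{u_i}=\varpi_+\wt q_{+-}\Big(\frac{u_-}{u_+}+\frac{u_+}{u_-}-2\Big)\geq0.\]
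Lemma \ref{lem-6} therefore yields
\[\sum_i\varpi_i\int\frac{F_i}{u_i}\,m\leq\alpha\int\zeta_n^2m+C\int|\nabla\zeta_n|^2m.\]
Let $\alpha\downarrow0$ and then $n\to\infty$. We find $\wt UF=\infty$ a.e.\ on $\{F>0\}$, so the system is recurrent by Lemma \ref{lem-1}.
\end{proof}

\subsection{Smooth radial switching}

In this subsection $Q$ is given by \eqref{c-10}. The main estimate is the following.

\begin{mylem}\label{lem-8}
One can choose $\kappa$ and $\lambda$, depending only on $d$, so that the following holds for all sequences satisfying \eqref{c-5}. If $p_\pm=mg_\pm$ is a smooth positive solution of $\A^*p=0$ on $E$, then there is $c>0$ such that
\[\la g_+\ra_y\geq c\,\e^{\Phi_k/2},\qquad y\in T_k,\ k\geq1.\]
\end{mylem}

\begin{proof}
It suffices to consider large $k$. The equation $\A^*p=0$ reads
\begin{equation}\label{d-1}
\L_\mp g_\pm=\lambda(1\mp\theta)g_\pm-\lambda(1\pm\theta)g_\mp.
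\end{equation}

\noindent\textbf{Step 1}. \emph{The logarithm of $g$ has small energy.} By \eqref{d-1},
\[\sum_\pm\frac{\L_\mp g_\pm}{g_\pm}=\lambda\Big(2-(1+\theta)\frac{g_-}{g_+}-(1-\theta)\frac{g_+}{g_-}\Big)\leq2\lambda\big(1-\sqrt{1-\theta^2}\big)\leq2\lambda\theta^2.\]
Apply Lemma \ref{lem-6} with $\zeta=\phi_{k-1}-\phi_{k+1}$, which equals $1$ on $G_k\cup O_k$. Using \eqref{c-6} and $\int\zeta^2\theta^2m\leq Cm_kR_k^{-d}$, we obtain
\begin{equation}\label{d-2}
\int_{G_k\cup O_k}|\nabla\log g_\pm|^2\leq C\lambda R_k^{-d}.
\end{equation}

\noindent\textbf{Step 2}. \emph{The function $g$ is nearly constant near $|x|=R_k$.} Put $\bar g=(g_++g_-)/2$ and $h_k=\bar g(x_k)$. We claim that
\begin{equation}\label{d-3}
|g_\pm(x)/h_k-1|\leq C_\lambda/R_k\qquad\text{when }\big||x|-R_k\big|\leq R_k/6.
\end{equation}
In $G_k$ the function $m$ is constant, and $Y$ and $\theta$ vanish. So $\bar g$ is harmonic there, and $\hat g=g_+-g_-$ solves $\Delta\hat g=2\lambda\hat g$. Annuli are connected because $d\geq2$. Harnack's inequality thus gives $g_\pm\leq2\bar g\leq Ch_k$ on $\{||x|-R_k|\leq R_k/3\}$.

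For $x$ as in \eqref{d-3}, the mean value inequality and \eqref{d-2} yield
\[|\nabla\bar g(x)|^2\leq CR_k^{-d}\int_{B(x,R_k/6)}|\nabla\bar g|^2\leq C\lambda h_k^2R_k^{-2d}.\]
Hence $|\bar g(x)-h_k|\leq C_\lambda h_kR_k^{1-d}$. On $B(x,R_k/6)$, the maximum principle compares $\pm\hat g$ with a multiple of $y\mapsto\sum_i\cosh(\sqrt{2\lambda}(y_i-x_i))$, and gives $|\hat g(x)|\leq Ch_k\e^{-R_k/C}$. This proves \eqref{d-3}.

\noindent\textbf{Step 3}. \emph{The gain across one shell.} On $\Sigma=\{R_k\leq|x|\leq R_{k+1}\}$ put
\[\phi=\delta_k\phi_k,\qquad\wt m=m\e^\phi,\qquad f_\pm=\frac{g_\pm}{\e^\phi(1\pm\theta)}.\]
Let $t_1$ be the minimum of $f_+\wedge f_-$ on $\{|x|=R_k\}$, and $t_0$ the maximum of $f_+\vee f_-$ on $\{|x|=R_{k+1}\}$. We shall choose $\kappa$ and $\lambda$ so that, for large $k$,
\begin{equation}\label{d-4}
t_0\geq\e^{-\delta_k/2}t_1.
\end{equation}

We may assume $t_0<t_1$. Let $\psi_\pm=(f_\pm\vee t_0)\wedge t_1$ on $\Sigma$, extended by $t_1$ on $\{|x|<R_k\}$ and by $t_0$ on $\{|x|>R_{k+1}\}$. Then $\psi_\pm-t_0$ is Lipschitz with compact support. Set
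\[\mathcal E=\int_\Sigma\big(|\nabla\psi_+|^2+|\nabla\psi_-|^2+\lambda(\psi_+-\psi_-)^2\big)\wt m.\]
Applying \eqref{c-1} to the two endpoints of $T_k$ gives
\begin{equation}\label{d-5}
(t_1-t_0)^2\leq CR_k^dm_k^{-1}\mathcal E.
\end{equation}

To bound $\mathcal E$ from above, we compute on $\Sigma$ that
\begin{gather*}
m\nabla g_\pm\mp mYg_\pm=(1\pm\theta)\wt m\nabla f_\pm-f_\pm j_\pm,\\
\text{where}\quad j_\pm=\wt m(\theta Y-\nabla\phi)\pm\wt m(Y-\theta\nabla\phi-\nabla\theta).
\end{gather*}
By \eqref{d-1}, the divergence of $m\nabla g_\pm\mp mYg_\pm$ equals $\lambda(1-\theta^2)\wt m(f_\pm-f_\mp)$ on $\Sigma$. Multiply \eqref{d-1} by $m(\psi_\pm-t_0)$, integrate by parts over $\R^d$, and add the two equations. Off $\Sigma$ we have $\nabla\psi_\pm=0$ and $\psi_+=\psi_-$, so
\[\sum_\pm\int_\Sigma(1\pm\theta)\wt m\nabla f_\pm\cdot\nabla\psi_\pm+\lambda\int_\Sigma(1-\theta^2)\wt m(f_+-f_-)(\psi_+-\psi_-)=\sum_\pm\int_\Sigma f_\pm j_\pm\cdot\nabla\psi_\pm.\]
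Truncation gives $\nabla f_\pm\cdot\nabla\psi_\pm=|\nabla\psi_\pm|^2$ and $2f_\pm\nabla\psi_\pm=\nabla\psi_\pm^2$ a.e., as well as $(f_+-f_-)(\psi_+-\psi_-)\geq(\psi_+-\psi_-)^2$. Since $|\theta|\leq1/2$, it follows that
\[\mathcal E\leq\int_\Sigma\wt m(\theta Y-\nabla\phi)\cdot\nabla(\psi_+^2+\psi_-^2)+\int_\Sigma\wt m(Y-\theta\nabla\phi-\nabla\theta)\cdot\nabla(\psi_+^2-\psi_-^2).\]

In the first integral use \eqref{c-8} with $\eta=\theta\e^\phi\mathbf1_\Sigma$, and then \eqref{c-7}. In the second, integrate by parts; $Y$, $\theta$ and $\nabla\phi$ vanish near $\partial\Sigma$. The result is
\begin{equation}\label{d-6}
\mathcal E\leq\int_\Sigma\wt m\,v_1\cdot\nabla(\psi_+^2+\psi_-^2)-\int_\Sigma\wt m\,v_0(\psi_+^2-\psi_-^2),
\end{equation}
where
\[v_1=\delta_k(w_k-\nabla\phi_k)-\theta m^{-1}A\nabla\phi,\qquad v_0=Y\cdot\nabla\phi-\wt m^{-1}\dv\big(\wt m(\theta\nabla\phi+\nabla\theta)\big).\]
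The first term of $v_1$ vanishes on $\{\rho<a\}$, which is the purpose of the construction. By Lemma \ref{lem-5} and \eqref{c-7},
\[|v_1|\leq C\delta_kR_k^{-d}\big((1+\rho)^{2d}\mathbf1_{\{\rho\geq a\}}+R_k^{-d}\big),\qquad|v_0|\leq C_\kappa\delta_kR_k^{-d}(1+\rho)^{4d}.\]

We have $0<\psi_\pm\leq t_1$, $|\Sigma|\leq CR_k^d$, $\wt m\leq Cm_k\e^{-\kappa D}$, and $D\geq\rho/2$ on $\{\rho\geq a\}$. Thus \eqref{d-6} and the Cauchy--Schwarz inequality give
\[\mathcal E\leq Ct_1^2\int_\Sigma\Big(|v_1|^2+\frac{v_0^2}\lambda\Big)\wt m\leq Ct_1^2\delta_k^2m_kR_k^{-d}\Big(\sup_{t\geq a}(1+t)^{4d}\e^{-\kappa t/2}+\frac{C_\kappa}\lambda+R_k^{-2d}\Big).\]
The last bracket can be made as small as we wish by choosing first $\kappa$, then $\lambda$, then $k$ large, all depending only on $d$. In view of \eqref{d-5}, we can arrange that
\[1-\frac{t_0}{t_1}\leq\frac{1-\e^{-\bar\delta/2}}{\bar\delta}\,\delta_k\leq1-\e^{-\delta_k/2},\]
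where the second inequality is concavity. This is \eqref{d-4}.

\noindent\textbf{Step 4}. \emph{Conclusion.} We have $f_\pm=g_\pm$ on the inner boundary of $\Sigma$, and $f_\pm=\e^{-\delta_k}g_\pm$ on the outer one. So \eqref{d-3} and \eqref{d-4} give
\[h_{k+1}\geq(1-C_\lambda/R_k)\,\e^{\delta_k/2}h_k\]
for large $k$. Since $\sum_kR_k^{-1}<\infty$, there is $c>0$ with $h_k\geq c\,\e^{\Phi_k/2}$. For $y\in T_k$, Jensen's inequality, \eqref{c-1}, \eqref{d-2} and \eqref{d-3} now yield
\[\log\la g_+\ra_y\geq\la\log g_+\ra_y\geq\la\log g_+\ra_{x_k}-C_\lambda\geq\log h_k-C_\lambda.\qedhere\]
\end{proof}

We fix $\kappa$ and $\lambda$ as in Lemma \ref{lem-8}. The second part of the next lemma adapts the finite energy criterion for transience \cite{Ly}.

\begin{mylem}\label{lem-9}
The $Q$-system is not ergodic if $\sum_kR_k^dm_k\e^{\Phi_k/2}=\infty$. It is transient if $\sum_kR_k^dm_k^{-1}\e^{-\Phi_k/2}<\infty$.
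\end{mylem}

\begin{proof}
Both conclusions hold for a transient system, so assume that the system is recurrent. By Lemma \ref{lem-2}, the measures $\mu_\alpha=\nu U_\alpha/\nu U_\alpha(\hat I_0)$ have locally bounded densities, uniformly in $0<\alpha\leq1$. Along a sequence $\alpha\downarrow0$ these converge weak-$*$ on bounded sets to a function $p$ with $\int_{\hat I_0}p=1$. For $F\in C_c^\infty(E)$, recurrence gives
\[\mu_\alpha(\A F)=\alpha\mu_\alpha(F)-\nu(F)/\nu U_\alpha(\hat I_0)\longrightarrow0.\]
So $\A^*p=0$, and $p$ is smooth by elliptic regularity. From $\mu_\alpha\geq\e^{-1}\mu_\alpha P_1$ and \eqref{b-2} we get
\[p_\pm(x)\geq\e^{-1}c_{2r}\int_{B(y,r)}(p_++p_-),\qquad x\in B(y,r).\]
In particular $p>0$. Taking $r=a/8$ and $y\in T_k$, and using Lemma \ref{lem-8}, we find $c>0$ such that
\begin{equation}\label{d-7}
p_+\geq c\,m_k\e^{\Phi_k/2}\quad\text{on }O_k,\qquad k\geq1.
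\end{equation}
Each point belongs to at most two of the sets $O_k$.

\noindent\textbf{Case 1}. Suppose the first series diverges. By \eqref{d-7} and $|O_k|\geq C^{-1}R_k^d$, the function $p$ is not integrable. If the system were ergodic, $p$ would be the density of the finite measure $\pi/\pi(\hat I_0)$. So it is not ergodic.

\noindent\textbf{Case 2}. Suppose the second series has a finite sum $S$. Define $F_+=\varphi(\cdot-x_1)/p_+$ and $F_-=0$. For $r>R_1+1$ let
\[u(z)=\E_z\int_0^{\tau_r}F(X_t,\La_t)\d t,\]
where $\tau_r$ is the exit time of $X$ from $B(0,r)$. This is the classical solution of $\A u=-F$ in the ball with zero boundary values, extended by zero. Both $u^2$ and its gradient vanish on the boundary, so Green's formula gives $\sum_\pm\int_{B(0,r)}(\A u^2)_\pm\,p_\pm=0$. Since $\A u^2\geq2u\A u+2|\nabla u|^2$, we obtain
\[\int|\nabla u_+|^2p_+\leq\la u_+\ra_{x_1}.\]
By \eqref{c-1}, \eqref{d-7} and the Cauchy--Schwarz inequality,
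\[\la u_+\ra_{x_1}^2\leq\Big(\sum_k|\la u_+\ra_{x_k}-\la u_+\ra_{x_{k+1}}|\Big)^2\leq\frac{CS}c\int|\nabla u_+|^2p_+\leq\frac{CS}c\la u_+\ra_{x_1}.\]
Letting $r\to\infty$ gives $\la(UF)_+\ra_{x_1}\leq CS/c<\infty$, which contradicts recurrence.
\end{proof}

\subsection{Sharpness of the integral test}

\begin{mythm}\label{thm-2}
Let $d\geq2$, and let $\veps:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_0^\infty\veps(r)r^{d-1}\d r=\infty$. Each of the three situations below occurs for a system satisfying Assumption A with two regimes and $\sigma=\sqrt2\,\mathrm{Id}$. In each, $b$ and $Q$ are bounded with all their derivatives, and $Q(x)$ is radial and tends to an irreducible $Q_\infty$.
\begin{itemize}
\item[$(1)$] Condition \eqref{a-4} holds and the $Q$-system is null recurrent, but every system with the same $b,\sigma$ and switching of the form \eqref{a-2} is ergodic.
\item[$(2)$] Condition \eqref{a-4} holds and the $Q$-system is transient, but every system with the same $b,\sigma$ and switching of the form \eqref{a-2} is recurrent.
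\item[$(3)$] $\|Q(x)-Q_\infty\|_{\ell_1}\leq C(1+|x|)^{-d}$ and the $Q$-system is transient, but every system with the same $b,\sigma$ and switching of the form \eqref{a-2} is ergodic.
\end{itemize}
\end{mythm}

\begin{proof}
We use \eqref{c-9} and \eqref{c-10}, and it remains to choose the two sequences. For (1) and (2) put
\[\delta_k'=1\wedge\frac{R_k^d\,\veps(R_{k+1})}\lambda,\qquad\delta_k=\frac{\delta_k'}{1+\delta_1'+\cdots+\delta_k'}.\]
Since $\int_{R_{k+1}}^{R_{k+2}}\veps(r)r^{d-1}\d r\leq CR_k^d\veps(R_{k+1})$, we have $\sum_k\delta_k'=\infty$. Hence $\delta_k\to0$, and $\sum_k\delta_k=\infty$ by the Abel--Dini theorem. On $\Omega_k$ we have $\lambda|\theta(x)|\leq\veps(R_{k+1})\leq\veps(|x|)$. So \eqref{a-4} holds, and also $\theta(x)=o(|x|^{-d})$.

Let $\hat\delta_k=\sum_{j\geq1}2^{-|j-k|}\delta_j$. Then $\frac12\leq\hat\delta_{k+1}/\hat\delta_k\leq2$ and $\sum_k\hat\delta_k=\infty$. Since $|\Phi_j-\Phi_k|\leq|j-k|$ and $\sqrt\e<2$,
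\begin{equation}\label{d-8}
\sum_k\hat\delta_k\e^{-\Phi_k/2}\leq C\sum_j\delta_j\e^{-\Phi_j/2}\leq C\int_0^\infty\e^{-t/2}\d t<\infty.
\end{equation}

(1) Take $m_k=R_k^{-d}\hat\delta_k\e^{-\Phi_k/2}$, which satisfies \eqref{c-5}. By \eqref{d-8} and Lemma \ref{lem-7}, all systems of the form \eqref{a-2} are ergodic, including the $Q_\infty$-system. The $Q$-system is not ergodic by Lemma \ref{lem-9}, and it is recurrent by Theorem \ref{thm-1}(3).

(2) Take $m_k=R_k^d/\hat\delta_k$, which satisfies \eqref{c-5}. By Lemma \ref{lem-7}, all systems of the form \eqref{a-2} are recurrent. The $Q$-system is transient by \eqref{d-8} and Lemma \ref{lem-9}.

(3) Take instead $\delta_k=\bar\delta$ and $m_k=R_k^{-2d}$. Then \eqref{c-5} holds, $\lambda|\theta(x)|\leq C(1+|x|)^{-d}$, and $\e^{\Phi_k/2}=(R_k/L)^{4d}$. Both $\sum_kR_k^dm_k$ and $\sum_kR_k^dm_k^{-1}\e^{-\Phi_k/2}$ are at most $C\sum_kR_k^{-d}<\infty$. Lemmas \ref{lem-7} and \ref{lem-9} complete the proof.
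\end{proof}

\begin{myrem}
1) The system in Theorem \ref{thm-2}(3) satisfies the hypotheses of \cite[Theorem 3.3]{SWW}, and its rate matrix is a uniform limit of matrices of the form \eqref{a-2}. So \eqref{a-3} holds for each $T$. Nevertheless, for every approximating system,
\[\sup_{t\geq0}\W_1(\mu_t^n,\mu_t)=\infty.\]
Indeed, transience gives $\limsup_{t\to\infty}\E(|X_t|\wedge r)=r$ for every $r$, while ergodicity gives $\lim_{t\to\infty}\E(|X_t^{(n)}|\wedge r)=o(r)$ as $r\to\infty$.

2) Let $d\geq2$. By Corollary \ref{cor-1} and Theorem \ref{thm-2}, ergodicity passes from the $Q_\infty$-system to the $Q$-system for all systems satisfying Assumption A and \eqref{a-4} if and only if \eqref{a-5} holds. The same is true of recurrence. Within this class, \eqref{a-5} is therefore exactly what is needed to obtain ergodicity in \cite[Theorem 4.10]{SWW} when the Lyapunov hypotheses are replaced by ergodicity of the $Q_\infty$-system.

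3) The proof of Theorem \ref{thm-1} uses the boundedness and ellipticity in (A1). We make no claim about the sufficiency of \eqref{a-5} for unbounded or degenerate coefficients.
\end{myrem}

\begin{thebibliography}{99}

\bibitem{AP} H. Albrecher, O. Peralta, Space-grid approximations of hybrid stochastic differential equations and first passage properties, arXiv:2211.01844.

\bibitem{An} A. Ancona, First eigenvalues and comparison of Green's functions for elliptic operators on manifolds or domains, J. Anal. Math. 72 (1997), 45--92.

\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607--694.

\bibitem{CH} B. Cloez, M. Hairer, Exponential ergodicity for Markov processes with random switching, Bernoulli 21 (2015), 505--536.

\bibitem{KS} A. Kulik, M. Scheutzow, A coupling approach to Doob's theorem, Rend. Lincei Mat. Appl. 26 (2015), 83--92.

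\bibitem{LS} P. Lazi\'c, N. Sandri\'c, On subgeometric ergodicity of regime-switching diffusion processes, arXiv:2204.04246.

\bibitem{Ly} T. Lyons, A simple criterion for transience of a reversible Markov chain, Ann. Probab. 11 (1983), 393--402.

\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, Comm. Pure Appl. Math. 14 (1961), 577--591.

\bibitem{OC} C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, Numer. Math. 65 (1993), 109--120.

\bibitem{Os} W. F. Osgood, A Jordan curve of positive area, Trans. Amer. Math. Soc. 4 (1903), 107--112.

\bibitem{PS} R. Pinsky, M. Scheutzow, Some remarks and examples concerning the transience and recurrence of random diffusions, Ann. Inst. H. Poincar\'e Probab. Statist. 28 (1992), 519--536.

\bibitem{Re} P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. 361 (2002), 57--265.

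\bibitem{Sh15} J. Shao, Criteria for transience and recurrence of regime-switching diffusion processes, Electron. J. Probab. 20 (2015).

\bibitem{Sh22} J. Shao, Comparison theorem and stability under perturbation of transition rate matrices for regime-switching processes, arXiv:2211.16167.

\bibitem{SWW} J. Shao, L. Wang, Q. Wu, Ergodicity and stability of hybrid systems with piecewise constant type state-dependent switching, arXiv:2212.04020.

\bibitem{SY} J. Shao, C. Yuan, Stability of regime-switching processes under perturbation of transition rate matrices, arXiv:1808.07248.

\bibitem{TVW} E. Thiede, B. Van Koten, J. Weare, Sharp entrywise perturbation bounds for Markov chains, arXiv:1410.1431.

\bibitem{YZ} G. Yin, C. Zhu, Hybrid Switching Diffusions: Properties and Applications, Springer, New York, 2010.

\end{thebibliography}

\end{document}
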